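# The cost of curvature in resolvent and projection methods for strongly monotone problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** This article studies how many resolvents or metric projections a deterministic method needs to solve $0\in A(x)+F(x)$ to distance $\varepsilon$ on a Hadamard manifold. Here $A$ is monotone, and $F$ is $\sigma$-strongly monotone and $L$-Lipschitz on the whole manifold. The starting point lies within distance $D$ of the solution, and $\|F\|\le G$ there, where $G\ge LD$. If the curvature is at least $-k$, put $\zeta=G\sqrt k/\sigma$. For $L/\sigma\ge10$, for $\zeta$ large in terms of $L/\sigma$, and for sufficiently small $\varepsilon$, the optimal count in unrestricted dimension has order $\zeta\log(D/\varepsilon)$ for resolvents and $\sqrt\zeta\log(D/\varepsilon)$ for projections. Without a curvature bound there is no uniform linear rate: for $L/\sigma$ above an absolute constant and $\varepsilon\le D/6$, the optimal count has order $LG/(\sigma^2\varepsilon)$, already in dimension three. The lower bounds hold even when the manifold and $F$ are completely known. Those for projections apply to hierarchical variational inequality problems.

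**Mathematics Subject Classification** 49J40 · 47H05 · 47J22 · 90C60 · 53C20

## 1 Introduction

Variational inequalities on Hadamard manifolds were introduced by Németh [16], and inclusions for monotone vector fields were studied by Li et al. [11]. Both are covered by the following problem on a Hadamard manifold $\mathbb M$:

$$\text{Find }x^*\in\mathbb M\text{ such that }0\in A(x^*)+F(x^*).\tag{1}$$

We take $A$ monotone and set-valued, and $F$ single-valued, $\sigma$-strongly monotone and $L$-Lipschitz. If $A=N_C$ is the normal cone of a closed geodesically convex set $C$, then (1) is the variational inequality for $F$ over $C$.

Ansari, Babu and Uddin [2] considered the hierarchical problem in which $C$ is the solution set of another monotone inclusion. That problem and its regularizations are instances of (1). Their algorithms, like that of [1], use a step of the form

$$0\in A(y)+P_{y,x}F(x)-\lambda^{-1}\exp_y^{-1}x,\tag{2}$$

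where $P_{y,x}$ is parallel transport. In a Hilbert space, (2) is one evaluation of the resolvent of $A$. On a curved manifold it is a new inclusion in $y$. This raises a basic question: what does it cost to solve (1) with the ordinary resolvent of $A$, or the ordinary projection onto $C$?

Put $\kappa=L/\sigma$. For $A=0$, Cai et al. [5] proved a linear rate that depends only on $\kappa$. Implicit steps related to (2) give gradient complexities with at most logarithmic dependence on curvature [14, 18], but those papers point out that the steps may be hard to compute. Rates for ordinary projections and proximal maps involve the curvature [3, 13]. Suppose that the curvature is at least $-k$ and that $G$ bounds the field, and put

$$\zeta=G\sqrt k/\sigma .$$

For gradient fields, Martínez-Rubio et al. [13, Proposition 6] showed that the projected gradient method needs $O((\kappa+\zeta)\log(1/\varepsilon))$ projections.

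Curvature is known to make geodesically convex minimization harder [7–9, 22]. Those lower bounds hide the objective function, and in the strongly convex examples the condition number grows with the curvature. They do not address splitting with a known field of fixed condition number.

We obtain matching upper and lower bounds in three regimes, for the deterministic model of Definition 2.3.

| Oracle | Regime | Optimal number of calls |
|---|---|---|
| Resolvent | $\kappa\ge10$, $\max\{\kappa,10^6\}\le\zeta<\infty$, small $\varepsilon$ | $\Theta(\zeta\log(D/\varepsilon))$ |
| Projection | $\kappa\ge10$, $\max\{\kappa^4,10^6\}\le\zeta<\infty$, small $\varepsilon$ | $\Theta(\sqrt\zeta\log(D/\varepsilon))$ |
| Either | no curvature bound, $\kappa\ge4\cdot10^4$, $\varepsilon\le D/6$ | $\Theta(LG/(\sigma^2\varepsilon))$ |

The first two lower bounds use high dimension, and the third uses dimension three. Thus splitting has a curvature cost that is absent from the unconstrained problem.

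The article is organized as follows. Section 2 collects the geometric tools and defines the model. Section 3 presents three methods and their rates. Sections 4 and 5 prove the lower bounds with and without a curvature bound. Section 6 combines the results and returns to hierarchical problems.

## 2 Tools from manifolds and the oracle model

Throughout, $\mathbb M$ is a finite-dimensional Hadamard manifold and convexity is geodesic convexity. We write $\log_x=\exp_x^{-1}$, and $P_{y,x}$ denotes parallel transport from $x$ to $y$. The following facts can be found in [19].

The map $\log_y$ is nonexpansive, that is,

$$d^2(x,y)+d^2(y,z)-2\langle\log_yx,\log_yz\rangle\le d^2(x,z).\tag{3}$$

The distance to a closed convex set is convex. If the sectional curvature lies in $[-k,0]$, then

$$I\preceq\operatorname{Hess}\tfrac12d^2(\cdot,u)\preceq\big(1+k\,d^2(\cdot,u)\big)I.\tag{4}$$

**Lemma 2.1** *Let the curvature lie in $[-k,0]$, and let $x,y$ be within distance $r$ of $u$. Then*

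$$\|\log_yu-P_{y,x}\log_xu-\log_yx\|\le kr^2d(x,y).$$

*Proof* The field $z\mapsto\log_zu$ is minus the gradient of $\frac12d^2(\cdot,u)$. Integrate its derivative along the geodesic from $x$ to $y$ and use (4). $\square$

*Remark 2.2* The inequality in [2, Remark 2.8], applied to $v$ and $-v$, says that the left-hand side above vanishes. This fails in the hyperbolic plane; compare [10]. We use none of the convergence theorems of [2].

A field $A$ is $\sigma$-strongly monotone if

$$\langle a,\log_xy\rangle+\langle b,\log_yx\rangle\le-\sigma d^2(x,y)\qquad\text{for }a\in A(x),\ b\in A(y),$$

and monotone if this holds with $\sigma=0$. A field $F$ is $L$-Lipschitz if $\|F(y)-P_{y,x}F(x)\|\le Ld(x,y)$.

The resolvent is defined by $y=J_\lambda^Au\iff\lambda^{-1}\log_yu\in A(y)$. For monotone $A$ it is single-valued and nonexpansive on its domain [12]. The resolvent of $N_C$ is the metric projection $\Pi_C$. We also use Németh's theorem [16]: the variational inequality of a continuous field over a nonempty compact convex set has a solution.

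**Definition 2.3** Fix $0<\sigma\le L$, $D>0$, $G\ge LD$ and $k\in(0,\infty]$. An *instance* consists of:

- a Hadamard manifold $\mathbb M$ with curvature at least $-k$;
- a field $F$ that is $\sigma$-strongly monotone and $L$-Lipschitz on $\mathbb M$;
- a monotone field $A$ whose resolvents are defined on all of $\mathbb M$;
- a point $x_0$ such that $\|F(x_0)\|\le G$ and (1) has a solution $x^*$ with $d(x_0,x^*)\le D$.

A *method* is deterministic. It knows the constants and $(\mathbb M,F,x_0)$, and may perform any computation with them. It learns about $A$ only through adaptive queries $(\lambda,u)\mapsto J^A_\lambda u$.

Let $\mathcal N_{\rm res}(\varepsilon)$ be the least number of queries with which some method finds a point within distance $\varepsilon$ of $x^*$ on every instance. Define $\mathcal N_{\rm proj}(\varepsilon)$ in the same way for instances with $A=N_C$.

Clearly $\mathcal N_{\rm proj}\le\mathcal N_{\rm res}$. Also, $\|F(x^*)\|\le2G$, and $\|F(x)\|\le3G$ whenever $d(x,x^*)\le D$.

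## 3 Iterative methods and convergence rates

Write $T_\lambda x=\exp_x(-\lambda F(x))$. Then $x^*=J_\lambda^AT_\lambda x^*$ for every $\lambda>0$.

**Algorithm 1** [Forward–backward method with vanishing steps]

*Initialization:* Take $x_0$, and put $b_n=\big(D^{-1}+\sigma^2n/(40LG)\big)^{-1}$ and $\lambda_n=\sigma b_n/(10LG)$.

*Iterative step:* Compute $x_{n+1}=J_{\lambda_n}^AT_{\lambda_n}x_n$.

**Lemma 3.1** *On every Hadamard manifold,*

$$d(T_\lambda x,T_\lambda y)\le e^{-\sigma\lambda}d(x,y)+\tfrac12L\lambda^2\big(\|F(x)\|+\|F(y)\|\big).$$

*Proof* The velocity of $t\mapsto T_tx$ differs from $-F(T_tx)$ by at most $Lt\|F(x)\|$. By the first variation formula and strong monotonicity, the Lipschitz function $\rho(t)=d(T_tx,T_ty)$ satisfies

$$\rho'\le-\sigma\rho+Lt\big(\|F(x)\|+\|F(y)\|\big)$$

almost everywhere. Integration gives the claim. $\square$

**Theorem 3.2** *On every instance, Algorithm 1 satisfies $d(x_n,x^*)\le b_n\le40LG/(\sigma^2n)$ for $n\ge1$.*

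*Proof* Suppose that $d(x_n,x^*)\le b_n$, which holds for $n=0$. Since $\sigma\lambda_n\le1$ and the resolvent is nonexpansive, Lemma 3.1 gives

$$d(x_{n+1},x^*)\le\Big(1-\frac{\sigma\lambda_n}2\Big)b_n+\frac52LG\lambda_n^2=b_n-\frac{\sigma^2b_n^2}{40LG}\le b_{n+1}.\qquad\square$$

For the rest of this section let $k<\infty$, and put

$$\bar\lambda=\frac1{20(L+G\sqrt k)},\qquad r_1=\min\Big\{D,\frac1{10\sqrt k}\Big\}.$$

**Lemma 3.3** *Let $0<\lambda\le\bar\lambda$ and $d(x,x^*)\le r_1$. Put $u=T_\lambda x$, $y=J^A_\lambda u$ and $v=F(y)+\lambda^{-1}\log_yu$. Then $v\in(A+F)(y)$ and*

$$\|\lambda v-\log_yx\|\le\tfrac14d(x,y),\qquad d^2(x,y)+d^2(y,x^*)\le\tfrac43d^2(x,x^*).\tag{5}$$

*Proof* The inclusion follows from the definition of the resolvent. Lemma 3.1 gives $d(y,x^*)\le r_1+\lambda G$. Hence $x$ and $y$ lie within $2r_1+4\lambda G\le0.4/\sqrt k$ of $u$. Lemma 2.1 then bounds the first norm in (5) by $(0.16+\lambda L)d(x,y)$.

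Monotonicity gives $\langle v,\log_yx^*\rangle\le0$. Therefore

$$2\langle\log_yx,\log_yx^*\rangle\le\tfrac14\big(d^2(x,y)+d^2(y,x^*)\big),$$

and (3) gives the second inequality. $\square$

The next method adds the correction of Tseng [21] and of Solodov and Svaiter [20]. For $A=0$ it is the corrected extragradient method of [23].

**Algorithm 2** [Tseng-type method with the ordinary resolvent]

*Initialization:* Run Algorithm 1 until $b_n\le r_1$, and put $\lambda=\bar\lambda$.

*Iterative step:* Given $x$, compute $y$ and $v$ as in Lemma 3.3, and replace $x$ by $x^+=\exp_y(\log_yx-\lambda v)$.

**Theorem 3.4** *For $k<\infty$ and $\varepsilon\le D$,*

$$\mathcal N_{\rm res}(\varepsilon)\le400\kappa\zeta+2+40(\kappa+\zeta)\log(D/\varepsilon).$$

*Proof* The initialization takes at most $400\kappa\zeta+1$ queries. Let $d(x,x^*)\le r_1$. By (5), the segment from $y$ to $x^+$ stays within $1/\sqrt k$ of $x^*$. Using (4), then (3) and strong monotonicity, we obtain

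$$\begin{aligned}d^2(x^+,x^*)&\le d^2(y,x^*)-2\langle\log_yx-\lambda v,\log_yx^*\rangle+\tfrac18d^2(x,y)\\&\le d^2(x,x^*)-\tfrac78d^2(x,y)-2\lambda\sigma d^2(y,x^*)\\&\le(1-\lambda\sigma)d^2(x,x^*).\end{aligned}$$

Finally, $1/(\lambda\sigma)=20(\kappa+\zeta)$. $\square$

A normal cone is a subdifferential, and this permits acceleration even when $F$ has no potential. The next method draws on accelerated inexact proximal methods [13, 15] and on the separate treatment of potential and monotone parts in [6].

**Algorithm 3** [One round of an accelerated projection method]

*Initialization:* Given a point $o$, write $\bar x=\log_ox$ and $\bar F(x)=P_{o,x}F(x)$. Put

$$\tau=\frac1{1000(\kappa^2+\sqrt\zeta)},\quad\lambda=\frac{16\tau^2}\sigma,\quad m=\Big\lceil\frac{10}\tau\log\frac1\tau\Big\rceil,\quad z_0=o,\quad y_0=\Pi_CT_\lambda o.$$

*Iterative steps:* For $i=0,\dots,m-1$:

Step 1. Define $x_i$ by $\bar x_i=(1-\tau)\bar y_i+\tau\bar z_i$. Compute $u_i=T_\lambda x_i$ and $y_{i+1}=\Pi_Cu_i$.

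Step 2. Put $n_i=\lambda^{-1}P_{o,y_{i+1}}\log_{y_{i+1}}u_i$ and $\bar z_{i+1}=\bar z_i-\frac\tau\sigma\big(n_i+\bar F(z_i)\big)$.

*Output:* $z_m$.

**Theorem 3.5** *For $k<\infty$ there is $N_0$, depending only on $\sigma,L,G,D,k$, such that for $\varepsilon\le D$,*

$$\mathcal N_{\rm proj}(\varepsilon)\le N_0+11000(\kappa^2+\sqrt\zeta)\log(D/\varepsilon).$$

*Proof* We show that $d(o,x^*)\le r$ implies $d(z_m,x^*)\le\tau r$ when $r$ is small. The threshold for $r$ and the constants in $O(\cdot)$ depend only on $\sigma,L,G,D,k$.

We have $\lambda\le\bar\lambda$. If $y_i,z_i$ are within $O(r)$ of $o$, then so is $x_i$. By (5) so is $y_{i+1}$, and $n_i+\bar F(y_{i+1})=O(r)$. Since $\|\bar F(x)-F(o)\|\le Ld(x,o)$, the same holds for $z_{i+1}$. Thus all the points $x_i,y_i,z_i$ are within $O(r)$ of $o$.

For points $y,w$ at such distances, Lemma 2.1 gives

$$P_{o,y}\log_yw=\bar w-\bar y+O(r^3),\qquad\|P_{o,y}P_{y,w}-P_{o,w}\|=O(r^2).$$

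For the second estimate, write a vector of length $r$ at $w$ as $\log_wq$. Lemma 2.1 and the first estimate show that both transports send it to $\bar q-\bar w+O(r^3)$.

Now identify each point $x$ with $\bar x-\bar x^*$, and put $f=\bar F(x^*)$. It follows that

$$\|\bar F(z)-f\|\le L\|z\|+O(r^2),\qquad\langle\bar F(z)-f,z\rangle\ge\sigma\|z\|^2-O(r^3).$$

For $w\in C$ within $O(r)$ of $o$, we also have

$$\langle f,w\rangle\ge-O(r^3),\qquad\langle n_i,w-y_{i+1}\rangle\le O(r^3).\tag{6}$$

Drop the index $i$, mark the next iterates by $+$, and put $p=n+f$ and $s=x-y^+$. By (5),

$$\|\lambda p-s\|\le0.3\|s\|+\lambda L\|x\|+O(r^2).\tag{7}$$

The following inequalities therefore hold up to errors $O(r^3)$:

$$\langle p,s\rangle\ge\frac{\|s\|^2}{2\lambda}-\frac54\lambda L^2\|x\|^2,\qquad\|p\|^2\le\frac{4\|s\|^2}{\lambda^2}+2L^2\|x\|^2,$$

$$\begin{aligned}\langle f,y^+\rangle&\le(1-\tau)\langle f,y\rangle-\langle p,s\rangle+\tau\langle p,z\rangle,\\\tfrac\sigma2\|z^+\|^2&\le\tfrac\sigma2\|z\|^2-\tau\langle p,z\rangle-\tau\sigma\|z\|^2+\tfrac{\tau^2}\sigma\big(\|p\|^2+L^2\|z\|^2\big),\\\|y^+\|^2&\le(1-\tau)\|y\|^2+2\tau\|z\|^2+2\|s\|^2/\tau.\end{aligned}$$

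The bound on $\langle f,y^+\rangle$ combines (6) for $w=y$ and $w=0$, with weights $1-\tau$ and $\tau$. The last bound uses $y^+=(1-\tau)y+\tau(z-s/\tau)$.

Let $V=\langle f,y\rangle+\frac\sigma2\|z\|^2+\frac\sigma{16}\|y\|^2$. Adding the inequalities gives

$$V^+\le(1-\tau)V-\sigma\tau\Big(\frac38-\tau\kappa^2\Big)\|z\|^2-\frac{1-8\tau}{4\lambda}\|s\|^2+22\tau^2\kappa^2\sigma\|x\|^2+O(r^3).$$

Since $\sigma\|x\|^2\le16V+O(r^3)$ and $352\tau\kappa^2\le\frac12$, we get $V^+\le(1-\tau/2)V+O(r^3)$.

Applying (5)–(7) to the initial projection gives $\langle f,y_0\rangle\le r^2/\lambda+O(r^3)$. Hence $V_0\le\sigma r^2/\tau^2$ for small $r$, and $\|z_m\|^2\le2\tau^3r^2+O(r^3)$. This proves the claim.

Use Algorithm 1 to reach the threshold for $r$, and then repeat the round with the previous output as $o$. Each round reduces the distance bound by the factor $\tau$ and costs $m+1\le(11/\tau)\log(1/\tau)$ projections. $\square$

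## 4 Lower bounds under bounded curvature

Let $\kappa\ge10$ and $10^6\le\zeta<\infty$. Rescaling the metric or the fields changes neither $\kappa$ nor $\zeta$. We may therefore assume $\sigma=\frac12$ and $G=1$, so that $\zeta=2\sqrt k$.

We concentrate curvature in a thin tube. This keeps $F$ well conditioned, but makes every resolvent act like one with step $O(k^{-1/2})$.

Give $\mathbb M=\mathbb R^m\times\mathbb R$ the metric $|dx|^2+E^2d\theta^2$, where

$$E(x,\theta)=1+\frac{\sqrt{|x|^2+r_0^2}-r_0}{4\sqrt{1+\theta^2}},\qquad r_0=\frac1{4k}.$$

Let $F=\operatorname{grad}\frac12(|x|^2+\theta^2)$ and $x_0=(0,1)$, so that $\|F(x_0)\|=1$. Below, $\nabla E$ is the gradient in $x$.

**Lemma 4.1** *$\mathbb M$ is a Hadamard manifold with curvature in $[-k,0]$. The field $F$ is $\frac12$-strongly monotone and $5$-Lipschitz.*

*Proof* The metric is complete because $E\ge1$. For $\mathbf n=\partial_\theta/E$ and constant horizontal fields $X,Y$,

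$$\nabla_XY=\nabla_X\mathbf n=0,\qquad\nabla_{\mathbf n}X=\frac{X\cdot\nabla E}E\,\mathbf n,\qquad\nabla_{\mathbf n}\mathbf n=-\frac{\nabla E}E.$$

Every tangent plane has an orthonormal basis $X,\ Y+a\mathbf n$. Its curvature is $-a^2\operatorname{Hess}_xE(X,X)/E$, which lies in $[-k,0]$.

A field $V(x)+(\theta-\theta_0)E^{-2}\partial_\theta$ has covariant derivative

$$\begin{pmatrix}DV&-(\theta-\theta_0)\nabla E/E^2\\-(\theta-\theta_0)\nabla E^{T}/E^2&\ V\cdot\nabla E/E+E^{-2}-(\theta-\theta_0)E_\theta/E^3\end{pmatrix}.\tag{8}$$

For $F$ we have $V=x$ and $\theta_0=0$. Moreover,

$$E-1\le x\cdot\nabla E\le2(E-1),\qquad0\le-\theta E_\theta\le E-1,\qquad|\theta\nabla E|\le\tfrac14.$$

The last diagonal entry of (8) thus lies in $[\frac34,4]$, and the off-diagonal block has norm at most $\frac14$. The claim follows. $\square$

Put

$$K=\frac{\sqrt k}{1600},\qquad R=\min\Big\{\frac D3,\frac1{100k}\Big\},\qquad Q=\Big\{\frac{|x|^2}{R^2}+4(\theta-1)^2\le1\Big\}.$$

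The hidden data are a vector $b$ with $|b|=R/2$ and a matrix $S$ with $\|S\|\le4K$ and $Sx\cdot x\ge0$ for all $x$. Define

$$Z=(x+Sx-b)+(\theta-2)E^{-2}\partial_\theta.$$

The set $\{|x|<2R,\ |\theta-1|<1\}$ is convex, since $|x|^2$ is convex and the slices $\theta=\mathrm{const}$ are totally geodesic. On this set $|\nabla E|\le\frac1{50}$ and $|E_\theta|\le E-1\le\frac1{100}$. By (8), the function defining $Q$ is convex there, and $Z$ is monotone there. We use two families of instances.

*Resolvent instance.* Take $A=Z+N_Q$. Its resolvents exist everywhere by Németh's theorem. The solution is $((S+2)^{-1}b,1)$.

*Projection instance.* Take $S$ symmetric and $C=Q\cap\{H\le0\}$, where

$$H=\tfrac12(x+Sx)\cdot x-b\cdot x+\tfrac12(1-\theta)(3-\theta).$$

Then $\operatorname{grad}H=Z$, so $C$ is convex. Slater's condition holds at $(0,\frac54)$.

The curve $\theta\mapsto((S+2/\theta)^{-1}b,\theta)$, $\frac34\le\theta\le\frac54$, lies in the interior of $Q$. The terms of $H$ that involve $x$ have absolute sum at most $R$ there. Hence $H$ vanishes at a point of the curve with $|\theta-1|\le2R$. At that point $F+\frac\theta{2-\theta}Z=0$, so it is the solution.

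Write $\mathsf x(p)$ for the $x$-component of a point $p$. In both families,

$$d(x_0,x^*)\le3R\le D,\qquad\mathsf x(x^*)=(S+\mu_*)^{-1}b\quad\text{with }1\le\mu_*\le4.\tag{9}$$

**Lemma 4.2** *In either family, let $y$ be the answer to a query at $u$. Then either $\mathsf x(y)$ is a multiple of $\mathsf x(u)$, or*

$$(S+\mu)\mathsf x(y)=b+\alpha\,\mathsf x(u)\qquad\text{for some }\mu\ge K,\ \alpha\in\mathbb R.$$

*Proof* Assume $u=\exp_y(\lambda a)$ with $a\in A(y)$. Along $t\mapsto\exp_y(ta)$,

$$x''=\omega(t)x,\qquad\omega=\frac{E\theta'^2}{4\sqrt{|x|^2+r_0^2}\sqrt{1+\theta^2}}\ge0.$$

Let $f''=\omega f$, $f(0)=1$ and $f(\lambda)=0$. Since $fx'-f'x$ is constant,

$$x'(0)+\mu_0\mathsf x(y)=-f'(\lambda)\mathsf x(u),\qquad\mu_0=-f'(0)=\int_0^\lambda(f'^2+\omega f^2)\,dt>0.\tag{10}$$

The normals to $Q$ have the form $\nu\big(x+4R^2(\theta-1)E^{-2}\partial_\theta\big)$ with $\nu\ge0$. If $a$ is such a normal, (10) gives the first alternative.

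Otherwise $a$ is $Z(y)$ plus such a normal; in the projection instance we rescale $a$ and $\lambda$ to arrange this. Then (10) gives the stated equation with $\mu=1+\nu+\mu_0$. It remains to show that $\mu_0\ge K$ when $\nu\le\sqrt k$.

In that case $0.4\le\|a\|\le2$ and $|x'(0)|\le4\sqrt kR$. Also $|x''|\le\|a\|^2|\nabla E|\le1$. For $t\le T=1/(4\sqrt k)$ it follows that

$$|x'|\le0.3/\sqrt k,\qquad|x|\le r_0,\qquad|\theta|\le2,\qquad E^2\theta'^2\ge0.07.$$

Thus $\omega\ge k/100$ on $[0,T]$.

Extend $f$ by zero beyond $\lambda$. If $f\ge\frac12$ on $[0,T]$, then $\mu_0\ge kT/400=K$. Otherwise $\mu_0\ge\int_0^Tf'^2\ge1/(4T)\ge K$. $\square$

Let $\mathsf T$ be the shift $e_j\mapsto e_{j+1}$, truncated to $\mathbb R^{m_0}=\operatorname{span}(e_0,\dots,e_{m_0-1})$. Put $S_0=K(I-\mathsf T)$ for resolvents and $S_0=K(2I-\mathsf T-\mathsf T^{T})$ for projections. For $\mu_1,\mu_2,\ldots\in[K,\infty]$, define the increasing spaces

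$$\mathcal K_j=\prod_{i\le j}(I+S_0/\mu_i)^{-1}\{p(S_0)e_0:\ \deg p\le j\},$$

where $p$ ranges over polynomials.

**Lemma 4.3** *Put $\gamma=4/K$ for resolvents and $\gamma=2/\sqrt K$ for projections. For each $N$ there is $m_0$ such that, for all $\mu_i\in[K,\infty]$ and $\mu_*\in[1,4]$,*

$$\operatorname{dist}\big((S_0+\mu_*)^{-1}e_0,\mathcal K_N\big)\ge\frac1{4K}e^{-6\gamma(N+1)}.$$

*Proof* First work in $\ell^2$, without truncation. There

$$(S_0+\mu)^{-1}e_0=\frac qK(1,q,q^2,\dots),$$

where $q=q(\mu)\in(0,1)$ is given by $q=K/(K+\mu)$ in the first case and by $q+q^{-1}=2+\mu/K$ in the second. Thus $q_i=q(\mu_i)\le\frac12$ and $q_*=q(\mu_*)\ge1-\gamma\ge\frac56$.

For distinct finite $\mu_i$, partial fractions show that $\mathcal K_N$ is spanned by $e_0$ and the geometric sequences with ratios $q_i$. The Taylor coefficients of the Blaschke product

$$B(z)=z\prod_{i\le N}\frac{z-q_i}{1-q_iz}$$

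form a unit vector orthogonal to this space. The distance is therefore at least $q_*B(q_*)/K$. Each factor of $B(q_*)$ is at least $1-3\gamma\ge e^{-6\gamma}$. This gives the bound with $\frac56$ in place of $\frac14$.

The space $\mathcal K_N$ is the image of $\operatorname{span}(e_0,\dots,e_N)$ under an operator that is bounded, together with its inverse, uniformly in the parameters and in $m_0$. This operator depends equicontinuously on $(1/\mu_i)\in[0,1/K]^N$, so the bound extends to all $\mu_i$. The truncated resolvents converge strongly as $m_0\to\infty$. Hence the distances converge uniformly on the compact parameter set, and a large $m_0$ suffices. $\square$

**Theorem 4.4** *Let $\kappa\ge10$ and $10^6\le\zeta<\infty$. There is an absolute constant $c>0$ such that, with $\varepsilon_0=c\,\zeta^{-1}\min\{D,G/(\sigma\zeta^2)\}$ and $\varepsilon<\varepsilon_0$,*

$$\mathcal N_{\rm res}(\varepsilon)\ge c\,\zeta\log\frac{\varepsilon_0}\varepsilon-1,\qquad\mathcal N_{\rm proj}(\varepsilon)\ge c\sqrt\zeta\log\frac{\varepsilon_0}\varepsilon-1.$$

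*These bounds hold even if $F$ is required to be a gradient field.*

*Proof* We adapt the rotation argument of Nemirovsky [17]. Consider a method with $N$ queries. Write $\mathbb R^m=\mathbb R^{m_0}\oplus\mathbb R^{N+1}$ and extend $S_0$ by zero. We use $S=US_0U^{T}$ and $b=\frac R2Ue_0$, and choose the orthogonal matrix $U$ during the run.

After $j$ queries, we maintain that $U(\mathcal K_j\oplus\mathbb R^j)$ contains $b$, and contains $\mathsf x(y)$ and $S\mathsf x(y)$ for every earlier answer $y$.

Given the next query $u$, change $U$ on $(\mathcal K_j\oplus\mathbb R^j)^\perp$ so that $\mathsf x(u)\in U(\mathcal K_j\oplus\mathbb R^{j+1})$. This preserves $b$ and the earlier vectors $S\mathsf x(y)$. The conditions defining an answer involve the hidden data only through these vectors, so all earlier answers remain correct.

Answer with the current instance. In the first alternative of Lemma 4.2 put $\mu_{j+1}=\infty$, and in the second put $\mu_{j+1}=\mu$. In both cases the invariant holds for $j+1$.

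A final change of $U$ places the $x$-component of the output in $U(\mathcal K_N\oplus\mathbb R^{N+1})$. The map $\mathsf x$ is nonexpansive. By (9) and Lemma 4.3, the error is at least $\frac R{8K}e^{-6\gamma(N+1)}$. Solving for $N$ and undoing the normalization completes the proof. $\square$

## 5 A lower bound without a curvature bound

The notation of this section is independent of Sect. 4. Let $\kappa\ge4\cdot10^4$ and $\varepsilon\le D/6$.

We construct a three-dimensional manifold that branches like a tree across the curved trajectories of $F$. The set $C$ is a thin tube along a hidden branch, and each projection reveals only a short piece of it. Hiding a solution among exponentially many locations is the idea behind [8, 9]. Here it must be reconciled with a field that is well conditioned on the whole manifold.

### 5.1 A planar field

Put $h=2\sigma$, $\ell=L/200$, $\beta=\sqrt{(\ell-h)(2\ell-h)}$ and $\Delta=4\varepsilon$. Then $100h\le\ell\le\beta\le\frac32\ell$ and $\ell\Delta\le G/200$. In the $(s,t)$-plane, define

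$$X=\big(hs-\beta t,\ \tfrac G2+\beta s+(3\ell-h)t\big),$$

$$\xi=1+\frac{2\ell}G\Big(t+\frac{2\ell-h}\beta s\Big),\qquad\eta=1+\frac{4\ell}G\Big(t+\frac{\ell-h}\beta s\Big).$$

The field $X$ is $2\sigma$-strongly monotone and $5\ell$-Lipschitz. Direct calculation gives $X\xi=\ell\xi$ and $X\eta=2\ell\eta$.

The ray $\mathcal R=\{\xi=0,\ \eta\ge0\}$ starts at the zero $o$ of $X$, and $X$ is tangent to it. Since $2\xi-\eta-1=4\ell^2s/(\beta G)$, this ray lies in $\{s\le-50\Delta\}$.

Put

$$Q=[-2\Delta,2\Delta]\times[-\Delta,\Delta],\qquad n=\Big\lfloor\frac{\beta G}{40h^2\Delta}\Big\rfloor,\qquad\delta=\frac\Delta n,\qquad s_j=(j-n)\delta.$$

Note that $n\ge10^4$. For $0\le j\le n+2$, let $g_j=\xi^2-c_j\eta$, where $c_j>0$ is chosen so that $g_j(s_j,0)=0$. Each $g_j$ is convex and satisfies $Xg_j=2\ell g_j$.

**Lemma 5.1** *On $Q$ we have $\partial_sg_j>0$. The zero set of $g_j$ in $Q$ is a graph $s=f_j(t)$. These graphs increase with $j$, and*

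$$f_j(0)=s_j,\qquad|f_j'|<1,\qquad f_j<s_{j+1},\qquad f_j(\pm\Delta)<s_{j-2}.$$

*Proof* On $Q$ both $\xi$ and $\eta$ lie in $[0.9,1.1]$, so $c_j<1.35$. The derivative $\partial_sg_j$ is a positive multiple of $(2\ell-h)\xi-c_j(\ell-h)$, which is positive.

The zero set of $g_j$ is invariant under $X$. The trajectory through $(s_j,0)$ solves

$$f_j'=\frac{hf_j-\beta t}{G/2+\beta f_j+(3\ell-h)t}.$$

In $Q$ the denominator lies in $[G/4,G]$. Hence $|f_j'|<1$, the graph stays in $Q$ for $|t|\le\Delta$, and

$$f_j(t)-s_j\le\frac{8h\Delta|t|}G-\frac{\beta t^2}{2G}.$$

The right-hand side is at most $32h^2\Delta^2/(\beta G)<\delta$. At $|t|=\Delta$ it is at most $-\beta\Delta^2/(4G)<-2\delta$. The graphs are ordered because trajectories do not cross. $\square$

### 5.2 The manifold

Let $\Lambda$ be a large integer, to be chosen last.

**Lemma 5.2** *There is a smooth three-dimensional Hadamard manifold $\mathbb M$ with a $\sigma$-strongly monotone, $L$-Lipschitz field $F$ and the following properties.*

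*Off an axis, $\mathbb M$ is a warped product of a surface with a circle, with metric $g_\Sigma+w^2d\varphi^2$ and convex $w$. The surface contains the flat rectangle $Q$, and $F$ is the lift of $X$ on $Q\times S^1$. For a constant $C_1$ independent of $\Lambda$:*

- (a) *$\partial_sw\ge0$ on $Q$;*
- (b) *$w\le C_1\Lambda^{j-1}$ on $Q\cap\{g_j\le0\}$, for $1\le j\le n+2$;*
- (c) *for $0\le j\le n+2$, both $w$ and $\partial_sw$ are at least $\Lambda^j/C_1$ at points of $Q$ with $s\ge s_{j+1}$, and at points of $Q$ with $|t|=\Delta$ and $s\ge s_{j-2}$.*

*Proof* *The surface.* Choose a smooth convex function $a$ with $a(R)=R$ for $R\le1$ and $a(R)=2(R-1)$ for $R\ge3$. The metric $dR^2+a(R)^2d\theta^2$ defines a Hadamard surface. Let $\Sigma$ be its half $0\le\theta\le\pi$. The boundary $\Gamma$ of $\Sigma$ is a complete geodesic.

On $\{R>3\}$, the functions $R-1$ and $2\theta$ are Euclidean polar coordinates. We identify this part of $\Sigma$ with the exterior of a disc about $o$, cut open along $\mathcal R$.

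Choose a cutoff $\chi(R)$ that is $0$ for $R\le4$ and $1$ for $R\ge5$, with $0\le\chi'\le2$. Choose a smooth compactly supported $b(R)$ with

$$b=a\text{ on }[0,5],\qquad0\le b\le a,\qquad-\sigma/(50\ell)\le b'\le2.$$

Put $B=\chi X+50\ell\,b\,\partial_R$. This field is tangent to $\Gamma$ and equals $X$ outside a compact core.

We have $\|\nabla(\chi X)\|\le45\ell$. The symmetric operator $\nabla(b\partial_R)$ has eigenvalues $b'$ and $ba'/a$, and both equal $a'\in[1,2]$ for $R\le5$. Treating $R\le5$ and $R\ge5$ separately, we find that $B$ is $\sigma$-strongly monotone and $145\ell$-Lipschitz. Rescaling the metric preserves these constants, and $X$ is invariant under dilations about $o$. So the core can be made as small as we wish.

Let $\rho$ be the distance to $\Gamma$. It is smooth and convex on $\Sigma$. Integrating $\nabla B$ along perpendiculars from $\Gamma$ gives

$$\sigma\rho\le B\rho\le145\ell\rho.\tag{11}$$

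For a small core, $\rho$ is uniformly bounded on $Q$. Also $\partial_s\rho>0$ on $Q$, since a shortest path from $Q$ to $\Gamma$ leaves the flat half-plane $\{s>-3\Delta\}$ along a straight segment.

*The warping function.* For small $\tau>0$, let $\psi$ be smooth, with $\psi=0$ on $(-\infty,\tau]$, $0\le\psi''\le2$, and $\psi''=2$ on $[3\tau,\infty)$. Then

$$\psi(z)\le z\psi'(z)\le8\psi(z)+72\tau^2\mathbf 1_{\{z\ge\tau\}}.$$

There is $c_*>0$, independent of $\tau$ and $\Lambda$, such that every $g_j$ is less than $\tau$ within distance $c_*\tau$ of $\mathcal R$. Shrink the core so that the plane is modified only within distance $c_*\tau/2$ of $o$. Then

$$W=\sum_{j=0}^{n+2}\Lambda^j\psi(g_j)$$

extends by zero to a smooth convex function on $\Sigma$ that vanishes near $\Gamma$. Moreover, $\rho\ge c_*\tau/2$ wherever some $g_j\ge\tau$.

Take $\tau$ so small that $144\tau^2\sum_j\Lambda^j\le c_*\tau/2$. From $Xg_j=2\ell g_j$ we get $2\ell W\le BW\le16\ell W+\ell\rho$. With (11), the function $w=\rho+W$ satisfies

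$$\sigma w\le Bw\le146\ell\,w.\tag{12}$$

Properties (a)–(c) follow from Lemma 5.1. For (c), note that $g_j$ and $\partial_sg_j$ have positive minima, independent of $\Lambda$ and $\tau$, on the compact sets concerned.

*Rotation.* Give $\Sigma\times S^1$ the metric $g_\Sigma+w^2d\varphi^2$ and collapse the circles over $\Gamma$. Near $\Gamma$, in Fermi coordinates, this metric is $d\rho^2+\rho^2d\varphi^2+E(\rho,z)^2dz^2$ with $E$ smooth and even in $\rho$. It is therefore a smooth metric on $\mathbb R^3$. It is complete because the projection to $\Sigma$ is proper and nonexpansive.

By the warped product formula [4], each sectional curvature off the axis is a convex combination of the curvature of $\Sigma$ and a number $-\operatorname{Hess}w(e,e)/w$. Hence $\mathbb M$ is a Hadamard manifold.

The horizontal lift $F$ of $B$ extends continuously to the axis, since $B$ is tangent to $\Gamma$. Off the axis, $\nabla F=\nabla B\oplus(Bw/w)$. By (12), strong monotonicity and the Lipschitz bound hold along every geodesic segment that misses the axis. Such segments are dense, so both properties hold on $\mathbb M$. $\square$

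### 5.3 The hidden sets

On $Q\times S^1$ we have $\operatorname{Hess}s=w\,\partial_sw\,d\varphi^2$. By (a), the coordinate $s$ is convex along geodesics there.

For $\omega\in\{0,1\}^n$ and $0\le i\le n$, put

$$\varphi_i=\sum_{l\le i}\omega_l\Lambda^{-l-1},\qquad\Gamma_i=\{(s,0,\varphi_i):-\Delta\le s\le0\},\qquad d_i=d(\cdot,\Gamma_i).$$

Each $\Gamma_i$ is a geodesic segment, so $d_i$ is convex. By (b), corresponding points of $\Gamma_i$ and $\Gamma_n$ with $s\le s_{i+2}$ are at distance at most $2C_1/\Lambda$. Therefore

$$|d_i-d_n|\le2C_1/\Lambda\qquad\text{where }s\le s_{i+1}\text{ and }\min\{d_i,d_n\}<\delta.\tag{13}$$

Fix $0<r<\min\{\delta/2,\sigma\varepsilon^2/(2G)\}$ and $\vartheta=r/(16\Delta^2)$. Take $\Lambda$ so large that $4C_1/\Lambda<\vartheta\delta^2$. On the part of $Q\times S^1$ where $s_{-1}<s<s_{n+1}$, define

$$h_i=d_i+\vartheta\big((s-s_0)^2-(s-s_i)^2\big),\qquad\Psi=\max_{i:\,|s-s_i|\le\delta}h_i,\qquad C_\omega=\{\Psi\le r\}.$$

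**Lemma 5.3** *The set $C_\omega$ is compact and convex, and $\Gamma_n\subset C_\omega\subset\{d_n\le2r\}$. For $j\le n$, its part in $\{s<s_j\}$ depends only on $\omega_1,\dots,\omega_j$. At each of its points with $s\ge s_2$, every outer normal $\nu$ satisfies $\langle\nu,\partial_s\rangle\ge0$.*

*Proof* The term added to $d_i$ is affine and nondecreasing in $s$, and has absolute value at most $r/4$. The inclusions follow from (13). The statement about $\{s<s_j\}$ is immediate from the definition.

Work in the convex set $\{d_n<\delta\}$, where each $h_i$ is convex. At $s=s_i$, (13) gives $h_i-h_{i\pm1}\ge\vartheta\delta^2-4C_1/\Lambda>0$, so $\Psi=h_i$ nearby. Elsewhere the set of indices in the maximum is locally constant. Thus $\Psi$ is locally convex, hence convex, and $C_\omega$ is compact and convex.

By (a), shifting a curve toward smaller $s$ does not increase its length. Apply this to shortest paths to the relevant $\Gamma_i$ from a point of $C_\omega$ with $s\ge s_2$. A small shift of that point does not increase $\Psi$, so it stays in $C_\omega$. This proves the last assertion. $\square$

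For $m\ge1$, let $Z(\omega_1,\dots,\omega_m)$ be the set of points off the axis whose angle is within $\Lambda^{-m-1}/3$ of $\varphi_m$. Distinct words of length $m$ give disjoint sets.

**Lemma 5.4** *For sufficiently large $\Lambda$, the following holds for all $\omega$, all $u\in\mathbb M$ and all $m\ge1$. If $s(\Pi_{C_\omega}u)\ge s_{m+4}$, then $u\in Z(\omega_1,\dots,\omega_m)$.*

*Proof* Put $y=\Pi_{C_\omega}u$ and choose $j$ with $s_{j+2}\le s(y)<s_{j+3}$. Then $m+2\le j\le n-2$. Put $\alpha=\Lambda^j/C_1$. Since $d_n(y)\le2r$, (c) gives $|\varphi(y)-\varphi_n|\le2r/\alpha$. Lemma 5.1 gives $g_{j+4}(y)<0$, so $w(y)\le C_1\Lambda^{j+3}$.

If $u\ne y$, follow the unit-speed ray from $y$ through $u$. By Lemma 5.3 and the convexity of $s$, we have $s\ge s_{j+2}$ until the ray first reaches $\partial Q\times S^1$. Up to that time $\|\operatorname{grad}w\|\ge\alpha$. If there is such an exit time $T$, then (c) gives

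$$w(T)\ge\Lambda^{j+4}/C_1>2w(y).$$

Along the ray, $J=w^2|\varphi'|$ is constant and

$$w''\ge J^2\|\operatorname{grad}w\|^2/w^3.$$

In particular $w$ increases after $T$, so the ray never meets the axis. If $J=0$, then $\varphi$ is constant.

Suppose that $J>0$. Before the exit,

$$\Big(\arctan\frac{ww'}{\alpha J}\Big)'\ge\frac{\alpha J}{w^2}=\alpha|\varphi'|.$$

Thus $\varphi$ varies by at most $\pi/\alpha$ on this part of the ray.

On the same part, $w'^2+\alpha^2J^2/w^2$ is nondecreasing wherever $w'\ge0$. Starting from the minimum of $w$ on $[0,T]$, we obtain

$$w'(T)^2\ge\alpha^2J^2\big(w(y)^{-2}-w(T)^{-2}\big)\ge\alpha^2J^2/w(T)^2.$$

By convexity of $w$, the variation of $\varphi$ after $T$ is at most

$$\int_T^\infty\frac J{w^2}\le\frac J{w(T)w'(T)}\le\frac1\alpha.$$

Altogether, the angle of $u$ is within $\big((\pi+1+2r)C_1+2\big)\Lambda^{-m-2}$ of $\varphi_m$. This is less than $\Lambda^{-m-1}/3$ for large $\Lambda$. $\square$

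**Theorem 5.5** *Let $k=\infty$, $\kappa\ge4\cdot10^4$ and $\varepsilon\le D/6$. There is an absolute constant $c>0$ such that*

$$\mathcal N_{\rm proj}(\varepsilon)\ge c\,\frac{LG}{\sigma^2\varepsilon}.$$

*This holds even if $\mathbb M$ is required to be three-dimensional and $C$ compact.*

*Proof* Take $x_0=(-\Delta,0,0)$, so that $\|F(x_0)\|\le G$. Let $x^*$ solve the variational inequality over $C_\omega$, and let $p=(0,0,\varphi_n)$.

The vector $F(p)=\frac G2\partial_t$ is orthogonal to $\Gamma_n$. Since $\log_p$ is nonexpansive and $d_n(x^*)\le2r$,

$$\sigma d^2(x^*,p)\le-\langle F(p),\log_px^*\rangle\le Gr<\sigma\varepsilon^2.$$

Hence $s(x^*)>-\varepsilon$ and $d(x_0,x^*)\le6\varepsilon\le D$. So every $C_\omega$ gives an instance.

Consider a method with $N$ queries, where $5(N+1)\le n/2$. Treat its output as one more query. Suppose that $i$ queries have been answered and $5i$ digits of $\omega$ have been fixed. Given the next query $u$, choose $\omega_{5i+1}$ so that $u\notin Z(\omega_1,\dots,\omega_{5i+1})$, and set the next four digits to zero.

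By Lemma 5.4, $s(\Pi_{C_\omega}u)<s_{5i+5}$ for every completion $\omega$. All these sets $C_\omega$ agree in $\{s<s_{5i+5}\}$, and a local minimizer of $d(u,\cdot)$ on a convex set is a global one. Hence the projection is the same for every completion, and we return it.

For the output $\hat x$ we obtain $s(\Pi_{C_\omega}\hat x)<-\Delta/2=-2\varepsilon$. Therefore

$$d(\hat x,x^*)\ge d(\Pi_{C_\omega}\hat x,x^*)>\varepsilon.$$

So $\mathcal N_{\rm proj}(\varepsilon)>n/10-1$, and $n$ has order $LG/(\sigma^2\varepsilon)$. $\square$

## 6 Optimal complexity and hierarchical problems

Theorems 3.2, 3.4, 3.5, 4.4 and 5.5 together give the main result. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Theorem 6.1** *In the model of Definition 2.3, the following assertions hold.*

- (a) *If $\kappa\ge10$ and $\max\{\kappa,10^6\}\le\zeta<\infty$, then $\mathcal N_{\rm res}(\varepsilon)\asymp\zeta\log(D/\varepsilon)$ for all sufficiently small $\varepsilon$.*
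- (b) *If $\kappa\ge10$ and $\max\{\kappa^4,10^6\}\le\zeta<\infty$, then $\mathcal N_{\rm proj}(\varepsilon)\asymp\sqrt\zeta\log(D/\varepsilon)$ for all sufficiently small $\varepsilon$.*
- (c) *If $k=\infty$, $\kappa\ge4\cdot10^4$ and $\varepsilon\le D/6$, then $\mathcal N_{\rm res}(\varepsilon)\asymp\mathcal N_{\rm proj}(\varepsilon)\asymp LG/(\sigma^2\varepsilon)$.*

*The thresholds for $\varepsilon$ in (a) and (b) depend only on $\sigma,L,G,D,k$.*

*Remark 6.2* Every nonempty closed convex set $C$ is the zero set of $\partial d(\cdot,C)$, a maximal monotone field with full domain [11]. Its resolvent moves $u$ toward $\Pi_Cu$ by the distance $\min\{\lambda,d(u,C)\}$, so it is computed from one projection. The projection lower bounds therefore apply to the hierarchical problem of [2], with zero single-valued lower-level field. They hold even for methods that can project exactly onto the lower-level solution set.

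*Remark 6.3* If $y$ satisfies (2), then strong monotonicity, the Lipschitz bound and (3) give

$$(1+2\lambda\sigma-\lambda^2L^2)\,d^2(y,x^*)\le d^2(x,x^*);$$

compare [1]. For $A=N_C$ with $C$ compact, such a point $y$ exists by Németh's theorem. With $\lambda=\sigma/L^2$, the instances of Sect. 5 are therefore solved by $O(\kappa^2\log(D/\varepsilon))$ implicit steps, while they require $\Omega(1/\varepsilon)$ projections. The implicit step and the resolvent coincide in Hilbert spaces, but over the class of three-dimensional Hadamard manifolds their query complexities are exponentially far apart.

*Remark 6.4* For finite $k$, the dimension in Theorem 4.4 grows with the number of queries. We do not determine the complexity for finite $k$ in fixed dimension, or for accuracies above the thresholds in Theorem 6.1 (a) and (b).

## References

1. Ansari, Q.H.; Babu, F.: Proximal point algorithm for inclusion problems in Hadamard manifolds with applications. *Optim. Lett.* **15**, 901–921 (2021)
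2. Ansari, Q.H.; Babu, F.; Uddin, M.: Regularization methods for hierarchical variational inequality problems on Hadamard manifolds. *Arab. J. Math.*, published online 14 September 2022
3. Bergmann, R.; Jasa, H.; John, P.; Pfeffer, M.: The intrinsic Riemannian proximal gradient method for convex optimization. arXiv:2507.16055
4. Bishop, R.L.; O'Neill, B.: Manifolds of negative curvature. *Trans. Am. Math. Soc.* **145**, 1–49 (1969)
5. Cai, Y.; Jordan, M.I.; Lin, T.; Oikonomou, A.; Vlatakis-Gkaragkounis, E.V.: Curvature-independent last-iterate convergence for games on Riemannian manifolds. arXiv:2306.16617
6. Chen, Y.; Lan, G.; Ouyang, Y.: Accelerated schemes for a class of variational inequalities. *Math. Program.* **165**, 113–149 (2017)
7. Criscitiello, C.: Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815
8. Criscitiello, C.; Boumal, N.: Curvature and complexity: better lower bounds for geodesically convex optimization. arXiv:2306.02959
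9. Hamilton, L.; Moitra, A.: A no-go theorem for robust acceleration in the hyperbolic plane. *Adv. Neural Inf. Process. Syst.* **34** (2021)
10. Kristály, A.; Li, C.; López, G.; Nicolae, A.: What do 'convexities' imply on Hadamard manifolds? arXiv:1408.0591
11. Li, C.; López, G.; Martín-Márquez, V.: Monotone vector fields and the proximal point algorithm on Hadamard manifolds. *J. Lond. Math. Soc.* **79**, 663–683 (2009)
12. Li, C.; López, G.; Martín-Márquez, V.; Wang, J.H.: Resolvents of set-valued monotone vector fields in Hadamard manifolds. *Set-Valued Var. Anal.* **19**, 361–383 (2011)
13. Martínez-Rubio, D.; Roux, C.; Criscitiello, C.; Pokutta, S.: Accelerated methods for Riemannian min-max optimization ensuring bounded geometric penalties. arXiv:2305.16186
14. Martínez-Rubio, D.; Roux, C.; Pokutta, S.: Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. arXiv:2403.10429
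15. Monteiro, R.D.C.; Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* **23**, 1092–1125 (2013)
16. Németh, S.Z.: Variational inequalities on Hadamard manifolds. *Nonlinear Anal.* **52**, 1491–1498 (2003)
17. Nemirovsky, A.S.: Information-based complexity of linear operator equations. *J. Complexity* **8**, 153–175 (1992)
18. Roux, C.; Martínez-Rubio, D.; Pokutta, S.: Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381
19. Sakai, T.: *Riemannian Geometry*. American Mathematical Society, Providence (1996)
20. Solodov, M.V.; Svaiter, B.F.: A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* **7**, 323–345 (1999)
21. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38**, 431–446 (2000)
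22. Wu, W.; Zhang, H.; Zhang, C.; Li, Y.; Zheng, C.; Fang, C.; Li, H.; Lin, Z.: Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184
23. Zhang, P.; Zhang, J.; Sra, S.: Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm. *SIAM J. Optim.* **33** (2023)
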